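# Exact Immediate Feedback from Delayed Conversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the delayed conversion model of Vernade, Cappé and Perchet (2017), a success is reported after a random delay and a failure is never reported. When delays are unbounded, no waiting time certifies a failure, so the classical reduction to bandits without delay does not apply. We show that an exact reduction nevertheless exists. Given the law of the delay $D$ and a bound $b<1$ on the conversion rates, any bandit algorithm can be fed independent Bernoulli samples with the true means. Serving $n$ requests for an arm costs $O(\mathrm{median}(D)+\mathbb E\min(D,n))$ extra pulls, which is optimal for every delay law once $n$ exceeds the median. We then bound the *difference* between the minimax regrets with and without delay, for a fixed number of arms. It is $O(\mathbb E[D]/\sqrt T)$ when the mean is finite and has order $T^{1/2-\alpha}$ for tails of index $\alpha<1$. It tends to zero if and only if $\mathbb P(D\ge t)=o(t^{-1/2})$.

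## 1 INTRODUCTION

An advertiser learns of a sale hours or weeks after displaying an ad, and is never told that a user has decided not to buy [3]. Vernade, Cappé and Perchet [17] turned this observation into a bandit model with a known delay distribution. They pointed out that the queueing reduction of Joulani et al. [6] breaks down in this model when delays are unbounded, since every report that reaches the queue is a success. They therefore designed and analyzed dedicated confidence bounds.

This paper asks whether dedicated algorithms are necessary. *Can an arbitrary bandit algorithm be run on delayed conversions with exactly the behavior it has under immediate feedback, and at what price?* Such a reduction must hand out zeros without ever knowing that any pull has failed.

Our construction gives up the link between a sample and a single pull. It assembles each sample from the first round in the life of one pull, the second round in the life of an earlier pull, and so on. A counting argument shows that, however long the experiment lasts, only $a$ pieces of age $a$ need to be supplied from elsewhere. We manufacture those with a Bernoulli factory.

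Section 2 sets up the model and Section 3 discusses earlier work. Section 4 proves a lower bound on the price of any reduction. Section 5 constructs the samples, and Section 6 shows that the resulting algorithm matches the lower bound (Theorem 6).

Section 7 turns to the minimax regret. Delay is usually said to add a term of the order of its mean. We show that the actual difference between the two minimax values vanishes as the horizon grows, even for some delays with infinite mean, and we find the exact condition for this (Theorem 8 and Corollary 9).

## 2 A HAZARD DESCRIPTION OF THE DELAYS

### 2.1 MODEL AND REGRET

In round $s$ the learner pulls an arm $A_s\in\{1,\dots,K\}$. This generates a conversion indicator $C_s\sim\mathrm{Bernoulli}(\theta_{A_s})$ and an independent delay $D_s$, distributed as $D\in\{0,1,2,\dots\}$. If $C_s=1$, the learner is told at the end of round $s+D_s$ that pull $s$ has converted. Otherwise it is told nothing. This is the uncensored model of [17], without any moment assumption.

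We write
$$\delta_a=\mathbb P(D=a),\qquad \tau_a=\mathbb P(D\le a),\qquad \tau_{-1}=0,\qquad \mu(x)=\mathbb E\min(D,x).$$
The function $\mu$ is concave and nondecreasing, with $\mu(0)=0$ and $\mu(x)=o(x)$ as $x\to\infty$.

Let $\Delta_k=\max_j\theta_j-\theta_k$, and let $N_k(T)$ count the pulls of arm $k$ in rounds $1,\dots,T$. The regret of a possibly randomized policy $\pi$ is
$$R_\theta(\pi,T)=\sum_k\Delta_k\,\mathbb E N_k(T).$$
The regret of [17] only counts conversions reported by time $T$. It is no larger, so our upper bounds apply to it too.

Two other feedback models serve for comparison. Under *immediate feedback*, $C_s$ is revealed at the end of round $s$. In the *fully reported* model, $C_s$ is revealed at the end of round $s+D_s$ whatever its value.

### 2.2 AGES AND HAZARDS

Suppose that the pull of round $s$ has not been reported before round $s+a$. At the end of that round it *yields an age-$a$ bit*, equal to 1 if it is reported then and to 0 otherwise. For $\theta<1$, define
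$$h_a(\theta)=\frac{\theta\delta_a}{1-\theta\tau_{a-1}}.$$

**Lemma 1.** *Given the policy's random seed and the observations before round $t$, the bits yielded in round $t$ are independent. An age-$a$ bit from arm $k$ has mean $h_a(\theta_k)$. Moreover,*
$$\prod_{j=0}^{a}\bigl(1-h_j(\theta)\bigr)=1-\theta\tau_a,\qquad \prod_{j\ge0}\bigl(1-h_j(\theta)\bigr)=1-\theta.\tag{1}$$

**Proof.** Fixing the seed and a history fixes the actions. The event that this history occurs is an intersection of events, each involving a single pair $(C_s,D_s)$. Hence the pairs remain independent, each conditioned only on its own record. This gives the stated means. The products telescope because $1-h_j(\theta)=(1-\theta\tau_j)/(1-\theta\tau_{j-1})$. ∎

## 3 RELATED WORK ON REDUCTIONS AND THE PRICE OF DELAY

The closest result is the QPM-D reduction of Joulani et al. [6] for the fully reported model; see also [11]. It stores reports in one queue per arm and feeds them to a base algorithm. Its price per arm is bounded by the expected maximal number of outstanding reports, which is at most $\mathbb E D+O(\sqrt{\mathbb E D\log T}+\log T)$. It needs failures to be reported, but does not need the delay law. We keep the idea of queues and use one per arm *and age*. Reductions for online convex optimization appear in [15].

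Work on conversions has relied on dedicated algorithms. For unbounded delays, the guarantee for DelayedKLUCB in [17] assumes $1-\tau_t=O(1/t)$ and exceeds the Lai–Robbins constant [9] by a factor $1/(1-\max_k\theta_k)$. Linear models are treated in [18]. Manegueu et al. [12] allow unknown, arm-dependent delays with tails at most $t^{-\alpha}$ and prove a lower bound of order $T^{1-\alpha}$. There, $\alpha=1/2$ separates two growth rates of the regret. In our setting the rate is always $\sqrt T$, and the same exponent decides whether the additive price vanishes.

Quantile-based bounds for general delays appear in [10, 19]. Reward-dependent delays, which include conversions, are covered in [10, 4], and [16] treats linear bandits. These results lose at least a constant factor on the undelayed term. The usual worst-case lower bound for a constant delay $d\le T$ has order $\max(\sqrt{KT},d)$, which says nothing about the difference of minimax values when $d\ll\sqrt T$. We know of no earlier result showing that this difference tends to zero, even in the fully reported model.

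We borrow two further ideas. Multiplying hazards observed on different individuals underlies period life tables in demography and the product-limit estimator [7]. Letting reports of earlier pulls stand in for those of current pulls is also used for estimation in [14, 4]; here it produces exact samples. Bernoulli factories are due to Keane and O'Brien [8]. We use Huber's factory [5] and a power-series device as in [13, 5].

## 4 LOWER BOUND ON THE PRICE OF A REDUCTION

The following bound holds for all policies, whether or not they simulate the base algorithm.

**Theorem 2.** *Let $T>n\ge4$, $\Delta=n^{-1/2}$ and $\theta^\pm=\bigl(\frac{1\pm\Delta}2,\frac{1\mp\Delta}2\bigr)$. There is an immediate-feedback policy $B$ that makes at most $3n$ suboptimal pulls in expectation under both instances and has the following property. For every delay law and every delayed policy $\pi$, even in the fully reported model,*
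$$\max_{\theta\in\{\theta^+,\theta^-\}}\bigl[R_\theta(\pi,T)-R_\theta(B,T)\bigr]\ge\frac{\Delta\,\mu(n)}{46}.$$

**Proof.** Define the *vote* of pull $s$ as $C_s$ if $A_s=1$ and $1-C_s$ if $A_s=2$. Under $\theta^\pm$ the votes are i.i.d. with mean $(1\pm\Delta)/2$, whatever the policy.

Let $e(j)$ be the error probability of a majority of $j$ votes, with ties broken at random. It is the Bayes error for a uniform sign, so it is nonincreasing in $j$. Let $B$ follow the majority. By Hoeffding's inequality, it makes at most $\sum_{j\ge0}e^{-j\Delta^2/2}\le3n$ suboptimal pulls in expectation.

After $t$ rounds, $\pi$ has seen at most $t-O_t$ votes, where $O_t=\sum_{s\le t}\mathbf 1\{D_s>t-s\}$ has mean $\mu(t)$. The delays are independent of the votes. The excess regret, averaged over the sign, is therefore at least
$$\Delta\sum_{t=0}^{T-1}\mathbb E\bigl[e(t-O_t)-e(t)\bigr].$$

A vote added to $2i$ others matters only in a tie. Thus, for $2i+1\le n$,
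$$e(2i)-e(2i+1)=\frac\Delta2\binom{2i}{i}4^{-i}(1-\Delta^2)^i\ge\frac\Delta2\cdot\frac1{\sqrt{2n}}\cdot\frac12=\frac1{4\sqrt2\,n},$$
where we used $\binom{2i}i4^{-i}\ge(4i+1)^{-1/2}$.

For odd $t\le n$, at least $O_t/2$ such steps lie between $t-O_t$ and $t$. Also $\mu(t)\ge t\mu(n)/n$, and the odd integers up to $n$ sum to at least $n^2/4$. The excess regret is thus at least $\Delta\mu(n)/(32\sqrt2)$. ∎

Our reduction uses the delay law and a bound $b<1$ on the rates. Exactness fails if either is dropped.

**Proposition 3.** *Consider procedures that pull one arm, halt almost surely and output a bit.*

1. *If $D$ is unbounded, no procedure outputs a $\mathrm{Bernoulli}(\theta)$ bit for all $\theta\in(0,1)$.*
2. *For $b>0$, no single procedure does so for all $\theta\in[0,b]$ and all delay laws.*

**Proof.** (1) At $\theta=1/2$, some finite record leads to output 0 with positive probability. Its likelihood is a product of factors $\theta\delta_a$ and $1-\theta\tau_a$. Since every $\tau_a<1$, it stays bounded away from 0 as $\theta\to1$. But the probability of output 0 must tend to 0.

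(2) At $\theta=0$, there is a $t$ such that the procedure outputs 0 within $t$ silent rounds with probability above $1-b$. It does the same when $\theta=b$ and $D\equiv t$. ∎

## 5 SPLICED SAMPLES

Assume from now on that $\theta_k\le b<1$ for all $k$, and fix an integer $m$ with $\tau_m>0$. Pulls are labelled *regular* or *auxiliary*.

An auxiliary pull of arm $k$ in round $s$ provides one *coin*: the indicator that it is reported by the end of round $s+m$. The coin is ready at that time and has mean $\tau_m\theta_k$.

### 5.1 PATCHES

We use the following result [5, Theorem 1]. For $\Lambda>1$ and $\varepsilon\in(0,1)$, there is a randomized algorithm that reads i.i.d. $\mathrm{Bernoulli}(p)$ coins and outputs a $\mathrm{Bernoulli}(\Lambda p)$ bit, for any unknown $p\le(1-\varepsilon)/\Lambda$. It reads at most $9.5\Lambda/\varepsilon$ coins in expectation.

**Lemma 4.** *For each age $a$ there is a procedure, called a patch, that turns i.i.d. $\mathrm{Bernoulli}(\tau_m\theta)$ coins into one $\mathrm{Bernoulli}(h_a(\theta))$ bit for every $\theta\le b$. It reads at most $\Gamma\delta_a$ coins in expectation, where*
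$$\Gamma=\frac{76}{\tau_m(1-b)^3}.$$

**Proof.** Let $\rho=(1+b)/2$. Draw $J$ with
$$\mathbb P(J=j)=\delta_a\rho^j\tau_{a-1}^{\,j-1},\qquad j\ge1,$$
where $0^0=1$. These probabilities sum to $h_a(\rho)\le1$, and the remaining mass goes to $J=0$.

If $J=0$, output 0 without reading a coin. Otherwise run the factory $J$ times with $\Lambda=1/(\rho\tau_m)$ and $\varepsilon=1-b/\rho$, and output the product of the results. Each run has mean $\theta/\rho$, so the output has mean $\sum_{j\ge1}\delta_a\theta^j\tau_{a-1}^{j-1}=h_a(\theta)$.

Each run reads at most $9.5/(\tau_m(\rho-b))$ coins in expectation, and $\mathbb EJ\le\delta_a/(1-\rho)^2$. The product of these bounds is $\Gamma\delta_a$. ∎

### 5.2 TAPES AND SWEEPS

For each arm $k$ and age $a\ge0$, define a *tape* of bits:

- positions $1,\dots,a$ hold patches of age $a$, each evaluated only when it is read;
- position $a+i$ holds the $i$-th age-$a$ bit yielded by regular pulls of arm $k$.

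A *sweep* for arm $k$ reads the first unread entry of tape 0, then that of tape 1, and so on. It stops and answers 1 at the first entry equal to 1. It answers 0 if there is none.

The $n$-th sweep meets only patches at ages $a\ge n$. Since $\sum_ah_a(\rho)\le1/(1-\rho)$, almost surely only finitely many of them have $J\ge1$. Their ages can be drawn directly from (1) with $\theta=\rho$. A sweep is therefore a finite procedure.

The next lemma is the key to the construction. It holds on every sample path.

**Lemma 5.** *Suppose that the $n$-th regular pull of arm $k$ is made in round $t$. Then every entry read by the first $n$ sweeps for arm $k$ is either a patch or a bit yielded by the end of round $t$.*

**Proof.** Let $v_a$ be the number of these sweeps that reach tape $a$. Let $y_a$ be the number of age-$a$ bits yielded by regular pulls of arm $k$ by the end of round $t$. We show by induction that $v_a\le a+y_a$. At age 0 we have $v_0=n=y_0$.

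The number $v_{a+1}$ counts the zeros among the first $v_a$ entries of tape $a$. At most $a$ of these zeros are patches. By induction, the others come from pulls that have yielded a zero at age $a$ by the end of round $t$. All those pulls have also yielded their age-$(a+1)$ bit by then, except possibly the pull of round $t-a$. Hence $v_{a+1}\le a+y_{a+1}+1$. ∎

## 6 ALGORITHM

> **Algorithm 1: Splice($B$).**
> *Input:* an immediate-feedback policy $B$, the delay law, $b$ and $m$.
> Repeat:
> 1. Ask $B$ for an arm $k$, and spend one round on a regular pull of $k$.
> 2. At the end of that round, start a sweep for $k$. Whenever a patch needs a coin, give it the oldest unused coin of arm $k$. While none is ready, spend rounds on auxiliary pulls of $k$.
> 3. Give $B$ the answer of the sweep as its reward.

**Finite-time analysis of Splice.**

**Theorem 6.** *Let $\theta\in[0,b]^K$. Inside Splice($B$), the sequence of requests and rewards of $B$ has exactly the law it has under immediate feedback with means $\theta$. Moreover, let $n_k$ be the expected number of pulls of arm $k$ made by $B$ in $T$ rounds of immediate feedback. Then Splice($B$) satisfies*
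$$\mathbb EN_k(T)\le n_k+m+\Gamma\mu(n_k).$$

**Proof.**

*Step 1: independent tapes.* By Lemma 1, the bits newly yielded by regular pulls are independent with means $h_a(\theta_k)$, given all inputs used so far. No decision depends on the outcome of an auxiliary pull until its coin is consumed. By the same product argument, each consumed coin has mean $\tau_m\theta_k$ given the inputs used before it.

The law of the run is therefore unchanged if we draw the following independently in advance:

- the seed of $B$;
- the $i$-th age-$a$ bit of arm $k$, for all $k,a,i$;
- a private supply of coins and random numbers for every patch.

In this representation all tape entries are independent. By Lemma 4, those on tape $(k,a)$ have mean $h_a(\theta_k)$. By Lemma 5, the sweeps only use entries available to the learner.

*Step 2: exactness.* Condition on the seed of $B$ and on the ages, possibly infinite, at which the previous sweeps stopped. This determines the next request and the first unread position of every tape, and it involves only entries already read. The entries at the first unread positions are thus independent with means $h_a(\theta_k)$. By (1), the next sweep answers 0 with probability $1-\theta_k$. This proves the first claim.

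*Step 3: coins.* Let $N$ count the requests for arm $k$ among the first $T$ requests, so that $\mathbb EN=n_k$. Let $U$ count the coins of arm $k$ needed to answer them.

Consider the patch at position $i\le a$ of tape $(k,a)$. Whether it is read during these requests is determined by the seed and the other entries. This event is therefore independent of the number of coins the patch needs. It also implies $N\ge i$. By Lemma 4 and Jensen's inequality,
$$\mathbb EU\le\Gamma\sum_a\delta_a\sum_{i=1}^a\mathbb P(N\ge i)=\Gamma\,\mathbb E\mu(N)\le\Gamma\mu(n_k).$$

*Step 4: pulls.* Every request takes at least one round, so at most $N$ regular pulls of $k$ occur in $T$ rounds.

Suppose an auxiliary pull of $k$ is made in round $t\le T$. A patch is then waiting for a coin, so at most $U-1$ coins have been consumed. No unused coin is ready, so the earlier unused auxiliary pulls all lie in rounds $t-m,\dots,t-1$. Counting the pull of round $t$, there have been at most $U+m$ auxiliary pulls. Hence $N_k(T)\le N+U+m$. ∎

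The proof treats each arm separately, so it also covers known arm-dependent delay laws.

From now on $m$ is the median $\min\{a:\tau_a\ge1/2\}$. Then
$$\Gamma\le\Gamma_0:=\frac{152}{(1-b)^3},\qquad \min(m,x)\le2\mu(x)\quad\text{for all }x\ge 0.\tag{2}$$
For the base policy of Theorem 2, with $b=3/4$ and $n\ge m$, Splice adds regret at most $(2+3\Gamma_0)\Delta\mu(n)$. The two theorems thus match up to an absolute constant for every delay law.

**Corollary 7.** *For every policy $B$, every $\theta\in[0,b]^K$ and every $T$,*
$$R_\theta(\mathrm{Splice}(B),T)\le R_\theta(B,T)+\frac{154\,\mathbb E[D]}{(1-b)^3}\sum_k\Delta_k.$$
*Even if $\mathbb ED=\infty$, we have $\limsup_T\mathbb EN_k(T)/n_k\le1$ for every arm with $n_k\to\infty$.*

**Proof.** Apply Theorem 6 with (2) and $\mu(x)=o(x)$. ∎

For example, with kl-UCB [2] as the base, Splice attains the Lai–Robbins constant with no tail assumption.

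**Naive benchmark: a fixed window.** One could declare a failure after $w$ silent rounds and apply QPM-D. The base then faces the means $\tau_w\theta$, and the regret bound becomes $R_{\tau_w\theta}(B,T)/\tau_w+w\sum_k\Delta_k$. For regret of order $\sqrt T$ and gaps of order $T^{-1/2}$, the excess in this bound is of order at least $\sqrt T\,\mathbb P(D>w)+w/\sqrt T$. For tails of index $\alpha$ this is at best $T^{1/(1+\alpha)-1/2}$, which vanishes only when $\alpha>1$. The next section shows that the true threshold is $\alpha=1/2$.

## 7 THE MINIMAX PRICE OF DELAY

Fix $K\ge2$ and an interval $I=[b_0,b]$ with $0<b_0<b<1$. Let $V_T$ and $V_T^\tau$ denote
$$\min_\pi\max_{\theta\in I^K}R_\theta(\pi,T)$$
under immediate feedback and under delayed conversions, respectively. The minima are attained, since a policy is a mixture of finitely many deterministic ones. Delays can be simulated, so $V_T^\tau\ge V_T$.

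**Theorem 8.** *There are constants $c,C,T_0>0$, depending only on $K$ and $I$, such that for every $T\ge T_0$ and every delay law,*
$$V_T^\tau-V_T\ge\frac{c\,T\,\mathbb P(D\ge T)-C}{\sqrt T}.$$
*If in addition $\mu(\sqrt T)\le c\sqrt T$, then*
$$V_T^\tau-V_T\le\frac{C\,\mu(T)}{\sqrt T}.$$
*Both bounds also hold in the fully reported model.*

**Outline of the proof** (details in Appendices A and B). The argument compares the two values without computing either.

1. Removing an arm lowers the minimax regret by order $\sqrt T$. An instance with a large gap is therefore much easier than the worst case, because a short pilot can discard an arm.
2. A random choice of pilot turns this into a policy that is almost minimax and has slack growing with the largest gap.
3. This slack pays for the extra pulls of Splice, which gives the upper bound.
4. For the lower bound, we simulate a delayed policy and skip pulls that it would never hear about. The saved rounds are used to widen the gaps that it faces.

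Every fixed delay law satisfies the additional condition for large $T$. The condition cannot be dropped. A constant delay $d\le c\sqrt T$ costs only $O(1)$. For $d$ a large multiple of $\sqrt T$, the first $d$ blind rounds alone cost $(b-b_0)(1-1/K)d$ in the worst case, which exceeds $V_T$ by order $\sqrt T$.

**Corollary 9.** *Fix a delay law and let $T\to\infty$.*

1. *$V_T^\tau/V_T\to1$.*
2. *$V_T^\tau-V_T\to0$ if and only if $\mathbb P(D\ge t)=o(t^{-1/2})$.*
3. *If $\mathbb P(D\ge t)\asymp t^{-\alpha}$ with $0<\alpha<1$, then $V_T^\tau-V_T\asymp T^{1/2-\alpha}$.*
4. *If $\mathbb ED<\infty$, then $V_T^\tau-V_T=O(\mathbb E[D]/\sqrt T)$.*

**Proof.** Use Theorem 8 and $\mu(T)=\sum_{t=1}^T\mathbb P(D\ge t)$. For the first item, also use $\mu(T)=o(T)$ and the bound $V_T\ge\gamma\sqrt T$ of Lemma 10. ∎

## 8 CONCLUSION

Unreported failures do not prevent a black-box reduction. With a known delay law and rates bounded away from one, any bandit algorithm runs unchanged, and a finite mean delay costs a bounded expected number of extra pulls. The minimax regret changes by a vanishing amount exactly when the delay tail is $o(t^{-1/2})$.

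Some questions remain. For delays with finite mean, we have not proved that the rate $\mathbb E[D]/\sqrt T$ is sharp for the minimax value; Theorem 2 gives this order only on a pair of instances. We have not optimized the constants or their dependence on $K$, and we report no experiments. Appendix C describes what survives when the delay law is unknown.

## A Two lemmas on bandits without delay

In Appendices A and B, constants depend only on $K$ and $I$, and $T$ is large in terms of these. Write
$$\ell=b-b_0,\qquad W=\max_k\Delta_k,\qquad\kappa=49\sqrt K.$$
The MOSS policy has regret at most $49\sqrt{KT}$ for rewards in $[0,1]$ [1], so $V_T\le\kappa\sqrt T$. Let $V_T^-\le\kappa\sqrt T$ be the immediate-feedback minimax regret on $I^{K-1}$.

Some policies below may run for more than $T$ rounds. Stopping them at $T$ can only lower their regret.

**Lemma 10.** *There is $\gamma\in(0,1]$ such that $V_T^-\le V_T-\gamma\sqrt T$. In particular, $V_T\ge\gamma\sqrt T$.*

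**Proof.** Let $\varepsilon=8\kappa/\sqrt T$ and $\lambda=2\varepsilon/\ell<1$. Given $K-1$ real arms, choose one of them, $j$, uniformly at random. Run a minimax $K$-armed policy as follows.

- When it requests $k<K$, pull $k$. With probability $\lambda$, replace the reward by a $\mathrm{Bernoulli}((b_0+b)/2)$ bit.
- When it requests $K$, pull $j$. With probability $\lambda$, replace the reward by a $\mathrm{Bernoulli}(b_0)$ bit.

Given $j$, the policy faces an instance $\nu\in I^K$ with $\nu_k\le b-\varepsilon$ for $k<K$ and $\nu_K=\nu_j-\varepsilon$. Its gaps are $(1-\lambda)\Delta_k$ for $k<K$, and $(1-\lambda)\Delta_j+\varepsilon$ for arm $K$. The real regret $R^{(j)}$ therefore satisfies
$$(1-\lambda)R^{(j)}+\varepsilon\,\mathbb E_\nu N_K(T)\le V_T.\tag{3}$$

Suppose that $j$ is optimal, which has probability at least $1/K$. Obtain $\nu'\in I^K$ from $\nu$ by raising $\nu_K$ to $\nu_j+\varepsilon$. Under $\nu$, arm $K$ has gap $\varepsilon$. Under $\nu'$, every other arm has gap at least $\varepsilon$. Markov's inequality gives
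$$\mathbb P_\nu\bigl(N_K(T)>T/2\bigr)\le\tfrac14,\qquad\mathbb P_{\nu'}\bigl(N_K(T)\le T/2\bigr)\le\tfrac14.$$

Let $v=\min_{x\in I}x(1-x)$, and let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. Pinsker's inequality and the chain rule yield
$$\tfrac12\le\mathbb E_\nu[N_K(T)]\,\mathrm{kl}(\nu_j-\varepsilon,\nu_j+\varepsilon)\le\mathbb E_\nu[N_K(T)]\,\frac{4\varepsilon^2}{v}.$$
Thus $\varepsilon\,\mathbb E_\nu N_K(T)\ge v\sqrt T/(64\kappa)$.

Averaging (3) over $j$ and maximizing over real instances gives
$$(1-\lambda)V_T^-\le V_T-\frac{v\sqrt T}{64\kappa K}.$$
Since $\lambda V_T^-\le16\kappa^2/\ell$, the claim holds with $\gamma=v/(128\kappa K)$. ∎

**Lemma 11.** *There are $c_*,C_*>0$ such that for every $M>0$, some immediate-feedback policy $B_M$ satisfies*
$$R_\theta(B_M,T)\le V_T+\frac{C_*M}{\sqrt T}-\min\bigl(MW,\;c_*\sqrt T\bigr)\qquad\text{for all }\theta\in I^K.$$

**Proof.** Let $u_0=256K/\gamma$. For $u\in\{u_0,2u_0,4u_0,\dots\}$, set $x_u=2u^2/\sqrt T$.

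*Step 1: a pilot at each scale.* Fix $u$ with $x_u\le1$, and put $L=\sqrt T/u$ and $n=\lceil T/u^3\rceil$. Then
$$L\ge1,\qquad n\le2T/u^3,\qquad L^2/(2n)\ge u/4,\qquad nx_u\ge2L.$$

The policy $P_u$ starts with a pilot of at most $n$ cycles, each pulling every arm once. If after some cycle the largest and smallest success counts differ by at least $L$, it ends the pilot and discards an arm with the smallest count. After the pilot, it runs a minimax policy of horizon $T$ on the remaining arms.

Let $\sigma\le n$ be the number of cycles. Wald's identity, applied to the count difference between a best and a worst arm, gives $W\,\mathbb E\sigma\le L+1\le2L$. The pilot's regret is therefore at most $K\min(nW,2L)$.

*Step 2: wrong discards.* Fix an optimal arm $k^*$ and let $g=\min_{k\ne k^*}\Delta_k$. For $k\ne k^*$, let $Z_s$ be the count of $k$ minus that of $k^*$ after $s$ cycles. Its increments lie in $[-1,1]$ and have mean at most $-g$.

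Take $\lambda=2g+L/n$, so that $\lambda^2/2-\lambda g=\lambda L/(2n)$. By Hoeffding's lemma, $\exp(\lambda Z_s-s\lambda L/(2n))$ is a supermartingale. The maximal inequality gives
$$\mathbb P\Bigl(\max_{s\le n}Z_s\ge L\Bigr)\le e^{-\lambda L/2}\le e^{-gL-u/4}.$$
Discarding $k^*$ adds at most $Tg$ to the regret. As $ge^{-gL}\le1/L$, the expected addition is at most $K\sqrt T\,ue^{-u/4}$.

*Step 3: the gain.* Suppose $W\ge x_u$. After $n$ cycles, the count difference between a best and a worst arm would have mean at least $2L$. By Hoeffding's inequality, an arm is discarded with probability at least $1-e^{-u/4}\ge1/2$.

By Lemma 10, a discard lowers the bound for the second stage by $\gamma\sqrt T$. The pilot costs at most $2KL\le\gamma\sqrt T/4$. For every $\theta$ we have thus shown
$$R_\theta(P_u,T)-V_T\le K\sqrt T\,ue^{-u/4}+\frac{2KTW}{u^3}\mathbf 1\{W<x_u\}-\frac{\gamma\sqrt T}4\mathbf 1\{W\ge x_u\}.\tag{4}$$

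*Step 4: mixing the scales.* Let $c_*=\gamma/64$, $x=c_*\sqrt T/M$ and $W'=\min(W,x)$. The policy $B_M$ runs $P_u$ with probability $x_u/(2x)$, for each $u$ with $x_u\le\min(x,1)$. These probabilities sum to at most $2/3$. Otherwise it runs a minimax policy. We average the three terms of (4).

- The first contributes at most $(K/x)\sum_uu^3e^{-u/4}$, a constant over $x$.
- The second vanishes unless $W=W'$. It contributes at most $(2K\sqrt T\,W'/x)\sum_u1/u\le\gamma\sqrt T\,W'/(64x)$.
- For the third, consecutive $x_u$ have ratio 4, so $\sum_{x_u\le W'}x_u\ge(W'-x_{u_0})/4$. It contributes at most $-\gamma\sqrt T\,(W'-x_{u_0})/(32x)$.

Since $\sqrt T\,x_{u_0}=2u_0^2$, the total is at most $C'/x-c_*\sqrt T\,W'/x$ for a constant $C'$. Substituting $x$ gives the claim with $C_*=C'/c_*$. ∎

## B Proof of Theorem 8

We take $c<1/2$ throughout.

### B.1 Upper bound

If $\mu(T)=0$, there is no delay. Otherwise, run Splice($B_M$) with $M=K(2+\Gamma_0)\mu(T)$.

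The assumption $\mu(\sqrt T)\le c\sqrt T$ and (2) give $m\le2\mu(\sqrt T)\le2\mu(T)$. Since $\mu(T)\le T$, Lemma 11 bounds the regret of $B_M$ by $C''\sqrt T$ for a constant $C''\ge1$. Hence $\Delta_kn_k\le C''\sqrt T$, and by concavity
$$\Delta_k\mu(n_k)\le\mu(\Delta_kn_k)\le C''\mu(\sqrt T).$$
Also $\Delta_k\mu(n_k)\le W\mu(T)$. By Theorem 6, Splice adds regret at most
$$\sum_k\Delta_k\bigl(m+\Gamma_0\mu(n_k)\bigr)\le\min\Bigl(MW,\;K(2+\Gamma_0C'')\,\mu(\sqrt T)\Bigr).$$
For $c$ small enough, this is at most $\min(MW,c_*\sqrt T)$. The slack in Lemma 11 cancels it, leaving $V_T^\tau\le V_T+C_*M/\sqrt T$.

In the fully reported model, the same policy simply ignores the reported zeros. ∎

### B.2 Lower bound

The argument applies verbatim to both delayed models. Let $\pi$ attain $V_T^\tau$. We may assume that $\mathbb P(D\ge T)>0$ and $V_T^\tau\le(\kappa+1)\sqrt T$, since the claim is immediate otherwise. We build an immediate-feedback policy $B'$ from $\pi$.

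*Step 1: a map that widens gaps.* Let $w=\ell/20$ and $r_0=\lceil4/w^2\rceil$. The policy first pulls arm 1 for $r_0$ rounds and records the empirical mean $z$. By Chebyshev's inequality, $\mathbb P(|z-\theta_1|>w)\le1/16$.

For each possible $z$, choose a nondecreasing $C^1$ function $G_z:[0,1]\to I$ with derivative at least $4.5$ on $I_z=[z-2w,z+2w]\cap[0,1]$. This is possible because $4.5\cdot4w<\ell$. Its Bernstein polynomial
$$g_z(p)=\mathbb E\,G_z\bigl(\mathrm{Bin}(r,p)/r\bigr)$$
is nondecreasing and takes values in $I$, and $g_z'\to G_z'$ uniformly as $r\to\infty$.

There are finitely many values of $z$, so we can fix $r\ge3$ with $g_z'\ge4$ on $I_z$ for all of them. From $r$ pulls of arm $k$ one can generate a $\mathrm{Bernoulli}(g_z(\theta_k))$ bit.

*Step 2: the simulation.* Let $\eta=\eta_0\,\mathbb P(D\ge T)$, where $\eta_0\le1/4$ is a small constant, and let $\beta=\eta/(r-2)\le1/4$. Write the delay law as a mixture of a law on $\{T,T+1,\dots\}$, with weight $\eta$, and a residual law.

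Simulate $T$ rounds of $\pi$. When it requests arm $k$, choose independently among three cases.

- With probability $\eta$, make no pull and never report anything.
- With probability $\beta$, pull $k$ for $r$ rounds and generate a $\mathrm{Bernoulli}(g_z(\theta_k))$ outcome.
- Otherwise, pull $k$ once and use its outcome.

In the last two cases, give the outcome a delay from the residual law and report it to $\pi$ as its feedback model prescribes. If real rounds remain after the simulation, pull arm 1.

Given $z$, the policy $\pi$ faces the original delay law and the means
$$f_k=(1-\beta')\theta_k+\beta'g_z(\theta_k)\in I,\qquad\beta'=\frac{\beta}{1-\eta}\in[\beta,2\beta].$$
The gaps of $f$ are always at least $(1-2\beta)\Delta_k$. If $W\le w$ and $|z-\theta_1|\le w$, then every $\theta_k$ lies in $I_z$, and the gaps are at least $(1+3\beta)\Delta_k$.

*Step 3: regret of the simulation.* A simulated round uses on average $1-\eta+\beta(r-1)=1+\beta$ real pulls, independently of the request. Given $z$, the real regret of the simulation is therefore at most
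$$\frac{1+\beta}{1+3\beta}V_T^\tau\le(1-\beta)V_T^\tau$$
in the favorable case just described. In all cases it is at most
$$\frac{1+\beta}{1-2\beta}V_T^\tau\le(1+6\beta)V_T^\tau.$$
Averaging over $z$, and treating $W\le w$ and $W>w$ separately, gives the bound $(1-\beta/2+7\beta W/w)V_T^\tau$.

The number $Q$ of real pulls in the simulation has mean $(1+\beta)T$ and variance at most $T(\eta+\beta(r-1)^2)\le\beta r^2T$. Since $(T-Q)_+\le(\mathbb EQ-Q)^2/(4\beta T)$, at most $r^2/4$ rounds are left over in expectation. Using $\gamma\sqrt T\le V_T^\tau\le(\kappa+1)\sqrt T$, we obtain
$$R_\theta(B',T)\le V_T^\tau-\frac{\beta\gamma\sqrt T}2+MW,\qquad M=r_0+r^2+\frac{7\beta(\kappa+1)\sqrt T}{w}.$$

*Step 4: removing the term in $W$.* For $\eta_0$ small and $T$ large, $M\le c_*\sqrt T$. The slack of $B_M$ in Lemma 11 is then $MW$. Choosing between $B'$ and $B_M$ with a fair coin cancels the terms in $W$, so
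$$2V_T\le V_T^\tau-\frac{\beta\gamma\sqrt T}2+V_T+\frac{C_*M}{\sqrt T}.$$
For large $T$ this gives
$$V_T^\tau-V_T\ge\frac{\beta\gamma\sqrt T}4-\frac{C_*(r_0+r^2)}{\sqrt T}.$$
Since $\beta=\eta_0\,\mathbb P(D\ge T)/(r-2)$, the proof is complete. ∎

## C A delay-agnostic variant

Replace every patch by 0. The resulting algorithm makes no auxiliary pulls and needs neither the delay law nor $b$. Lemma 5 still applies, so $B$ receives one answer per round. The answers are no longer exact, but their law has a bounded density over the entire infinite run.

**Proposition 12.** *Suppose that $\mathbb ED<\infty$ and every $\theta_k<1$. Let $F\ge0$ be a function of the sequence of requests and rewards of $B$. Its expectation under this variant is at most*
$$\exp\Bigl(\mathbb E[D]\sum_k\frac{\theta_k}{1-\theta_k}\Bigr)$$
*times its expectation under immediate feedback.*

**Proof.** Use the independent tapes from the proof of Theorem 6. The variant has the law of the exact run conditioned on the event $E$ that all patches equal 0. By (1),
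$$\mathbb P(E)=\prod_k\prod_{a\ge1}\bigl(1-h_a(\theta_k)\bigr)^a=\prod_k\prod_{j\ge0}\frac{1-\theta_k}{1-\theta_k\tau_j}\ge\exp\Bigl(-\sum_k\frac{\theta_k}{1-\theta_k}\sum_{j\ge0}(1-\tau_j)\Bigr).$$
The inner sum equals $\mathbb ED$, and $\mathbb E[F\mid E]\le\mathbb E[F]/\mathbb P(E)$. ∎

In particular, any limit that holds for $B$ almost surely, in probability or in $L^1$ also holds for this variant.
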